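# On the Price of a Switch in Static and Time-Varying Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In general-sum games, small external regret is easy to attain, whereas small dynamic regret amounts to playing Nash equilibria. Regret against comparators with a bounded number of switches lies between the two, and we determine how its difficulty grows along the way. With $n$ players and $d$ actions each, keeping every player's regret below $R\ge\ln d$ per switch takes $\exp(\Theta(n\ln^2 d/R^2))$ payoff queries, up to polynomial factors and a factor $R^\delta$ in the exponent, for any $\delta>0$. The lower bound is unconditional and applies to centralized, randomized algorithms. With two actions, this law runs from $2^{\Theta(n)}$ at constant $R$, the cost of a Nash equilibrium, down to a polynomial at $R\approx\sqrt n$. The same exponent determines how fast a time-varying game may drift while most windows of play still have regret at most $R$. We also show that meta-learning correlated equilibria without a mediator can yield almost no speedup over exponentially many games, even when they are identical.

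## 1 Introduction

Players who learn together in a fixed game can do much better than the adversarial regret bound of $\sqrt{T\ln d}$. A line of work that includes [SALS15, DFG21] has recently reached regret independent of the horizon [LFO26, ALM26]. These guarantees compare each player with one fixed action, which is a weak benchmark when play keeps moving.

Anagnostides, Panageas, Farina and Sandholm [APFS23] considered moving comparators as part of their study of time-varying games. They observed that unrestricted dynamic regret is intractable in general-sum games, since minimizing it finds a Nash equilibrium. They therefore limited the comparator to $K$ constant pieces. In smooth games they showed that optimistic gradient descent pays $O(\sqrt n)$ per piece on average over the players, and they asked for an $\tilde O(K)$ bound for each player.

This suggests a single parameter, the regret $R$ paid per switch, that connects the two main solution concepts. A small constant $R$ forces approximate Nash play in most rounds, while any finite $R$ gives convergence to the set of coarse correlated equilibria. We ask what happens between these ends: *how much must be learned about a game before play can have regret $R$ per switch, and how quickly may the game change?*

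### 1.1 Our results

**The trade-off.** Our main result (Theorem 3.1) bounds the number $Q^\star$ of payoff queries needed for $T$ rounds of play at price $R$. For every $\delta>0$, every $R\ge\ln d$ and every $T\gtrsim R^{2+\delta}$,

$$
\frac{n\ln^2 d}{R^{2+\delta}}\;\lesssim\;\ln Q^\star\;\lesssim\;\frac{n\ln^2 d}{R^2}+\ln(ndT).
$$

With two actions, a budget of $Q$ queries therefore buys a price of about $\sqrt{n/\ln Q}$.

The lower bound (Theorem 3.2) holds for every window of play, and so it is not a start-up cost. After $Q$ queries, all windows of length up to about $n\ln d/\ln Q$ still suffer nearly the adversarial regret. The main tool is a Lipschitz rule that avoids any $m$ given labels while randomizing over only $O(m^\delta)$ others (Lemma 3.3). The upper bound (Theorem 3.5) runs clairvoyant mirror descent with steps far larger than contraction permits.

**Time-varying games.** Suppose that payoffs change by at most $\beta$ per round. Whether online dynamics can keep the regret of most windows below $R$ is decided by comparing $\ln(1/\beta)$ with $n\ln^2d/R^2$, again up to $R^\delta$ (Theorem 3.6). This result holds under exact full feedback, as in [APFS23].

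**Meta-learning.** The guarantees of [APFS23] in terms of the variation of correlated equilibria use a mediator, which those authors suspected to be necessary. We prove a many-player form of this for meta-learning. Independent play can need $\epsilon^{-2+\delta}$ rounds on each of exponentially many identical games, almost as many as learning each game from scratch (Corollary 3.7).

**Scope.** These results concern information. Our algorithm is centralized, and we bound its queries rather than its running time. The lower bound for static games allows exact queries at pure profiles but assumes noise of size $1/Q$ at mixed ones.

### 1.2 Further related work

The closest earlier result is Rubinstein's $2^{\Omega(n)}$ query bound for approximate Nash equilibria in binary-action games [Rub16], which followed [HPV89, Bab16, CCT17]. It corresponds to windows of length one in Theorem 3.2. At the other end, approximate correlated equilibria need only polynomially many queries [GR16, HN18].

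Low regret on a window yields a coarse correlated equilibrium that mixes few product distributions. Hardness of such *sparse* equilibria is known in Markov games [FGK23] and extensive-form games [AKSZ24, PR24]. In normal form, [AKS25] proves sum-of-squares lower bounds for sparse correlated equilibria. The recent paper [SE26] proves PPAD-completeness of sparse coarse correlated equilibria for three players, fixed sparsity and inverse-polynomial accuracy. Those results use different models from ours. Our bound allows the sparsity to be almost linear in $n$, reaches almost the accuracy of adversarial learning, and has a matching algorithm.

Several ideas in the proofs have earlier sources. Lipschitz maps without approximate fixed points go back to [BS83, LS85], and the backward flow in Lemma A.1 is modeled on [HPV89]. Composing a low-dimensional coloring so that few colors meet was used for approximate Sperner problems at exponential precision [GRRS24]. Revealing hidden random directions in sequence is standard in optimization lower bounds [NY83, WS16]. Clairvoyant updates come from [Nem04, PSS22, FKLL22], and reweighting one sample to simulate many nearby queries appears in [CJJ+23].

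## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $[t]_+=\max\{t,0\}$ and $\operatorname{clip}(t)=\min\{1,[t]_+\}$. A game has $n\ge2$ players, each with $d\ge2$ actions, and utilities $u_i:[d]^n\to[-1,1]$, extended multilinearly. A *profile* $x=(x_1,\dots,x_n)$ consists of one mixed strategy per player, and we identify it with the product distribution. The utility vector of player $i$ is $\mathbf u_i(x)=(u_i(b,x_{-i}))_{b\in[d]}$.

**Dynamic regret.** For a distribution $\mu$ on $[d]^n$, let

$$
\operatorname{Gap}_i(\mu)=\max_{b\in[d]}\ \mathbb E_{a\sim\mu}\big[u_i(b,a_{-i})-u_i(a)\big].
$$

We call $\mu$ an $\epsilon$-*coarse correlated equilibrium* (CCE) if all these gaps are at most $\epsilon$. Given profiles $x^{(1)},\dots,x^{(T)}$, the regret of player $i$ on an interval $I$ is

$$
\operatorname{Reg}_i^I=\max_{b\in[d]}\sum_{t\in I}\big(u_i(b,x^{(t)}_{-i})-u_i(x^{(t)})\big).
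$$

This is $|I|$ times the gap of the uniform mixture over $I$. In a time-varying game, the $t$-th term uses the utility $u_i^{(t)}$ of that round.

The switching regret $K\text{-}\mathrm{DReg}_i^{(t)}$ of [APFS23] is the maximum of $\sum_I\operatorname{Reg}_i^I$ over partitions of $[t]$ into at most $K$ intervals.

**Definition 2.1 (Price of a switch).** A sequence of $T$ profiles has *price at most $R$* if $K\text{-}\mathrm{DReg}_i^{(t)}\le RK$ for all $i\in[n]$, $K\ge1$ and $t\le T$.

**Queries.** An algorithm with *budget* $Q\ge nd$ makes at most $Q$ adaptive queries and then outputs at most $Q$ profiles. It may be randomized and has unlimited time and memory. A query is a profile $x$, and the answer is $(\mathbf u_i(x))_{i\in[n]}$. The answer is exact if $x$ is pure. Otherwise each entry receives independent uniform noise from $[-1/Q,1/Q]$. Without some limit on precision, a single real-valued answer could identify a game within any finite family.

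Learning dynamics that run for $Q$ rounds with this feedback are the special case in which the outputs are the queries.

## 3 The price of a switch

Let $Q^\star(n,d,R,T)$ be the least budget with which some algorithm, in every game, outputs $T$ profiles of price at most $R$ with probability at least $2/3$.

**Theorem 3.1.** For every $\delta\in(0,1]$ there are $c,C>0$ such that, whenever $R\ge\ln d$ and $T\ge CR^{2+\delta}$,

$$
c\,\frac{n\ln^2d}{R^{2+\delta}}\;\le\;\ln Q^\star(n,d,R,T)\;\le\;C\left(\frac{n\ln^2d}{R^2}+\ln(ndT)\right).
$$

Sections 3.1 and 3.2 give stronger forms of the two inequalities. Section 3.3 treats time-varying games, and Section 3.4 treats meta-learning. All proofs are in Appendix A.

### 3.1 The lower bound

**Theorem 3.2.** For every $\delta\in(0,1]$ there is $c>0$ with the following property. Let $w\ge\ln d$ and $Q\ge nd$ be integers with

$$
\ln Q\le c\,\frac{n\ln d}{w^{1+\delta}}.
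$$

There is a distribution over games such that, for every algorithm with budget $Q$, with probability at least $1-1/Q$, every mixture $\mu$ of at most $w$ output profiles satisfies

$$
\frac1n\sum_{i=1}^n\operatorname{Gap}_i(\mu)\ge c\,w^{-\delta}\sqrt{\frac{\ln d}{w}}.
$$

The mixture may have arbitrary weights. For $T=Kw$ output profiles, splitting time into $K$ equal windows gives

$$
\frac1n\sum_{i=1}^n K\text{-}\mathrm{DReg}_i^{(T)}\ge c\,w^{-\delta}\sqrt{KT\ln d}.
$$

The hard game contains many hidden tables of random signs, indexed by *labels*. At each pure profile it selects a table with which that profile has little positive correlation, and pays the players according to it. The players thus earn almost nothing on average. If each round uses essentially one table, the best action in hindsight earns about $\sqrt{w\ln d}$ over $w$ rounds.

The difficulty is to ensure that a mixed profile uses few tables. A profile can be correlated with as many as $m\approx w$ tables at once. Under a rule such as "take the first uncorrelated table," an algorithm could move to a point where many choices meet, and their signs would average out. The next lemma prevents this.

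Let $U=\{\bot,0,1,2,\dots\}$. The *height* of $\bot$ is $0$ and that of $j$ is $j$. The height of a tuple or finite set is the largest height of its members, or $0$ if it is empty.

**Lemma 3.3 (Selection).** For every $\delta>0$ there is $C_\delta\ge1$ such that the following holds for each integer $m\ge2$, with $\Gamma=C_\delta m^\delta$. There are an integer $1\le M\le\Gamma$ and a map $\sigma$ defined on all $y\in\mathbb R^{U^M}$ whose *active set* $\{v:y_v>1\}$ has at most $m$ elements. Each $\sigma(y)$ is a distribution on $U^M$, and:

1. The support of $\sigma(y)$ has at most $\Gamma$ elements.
2. Every $v$ in that support has $y_v\le\Gamma$.
3. $\|\sigma(y)-\sigma(y')\|_1\le\Gamma\|y-y'\|_\infty$.
4. $\sigma(y)$ depends only on the active entries of $y$, and the height of its support exceeds that of the active set by at most $5$.

The game has tables only up to some finite height. Its Nash equilibria lie where the selection passes that height, and Item 4 ensures that each query makes only constant progress toward them.

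**Remark 3.4.** For $d=2$ our games are $1$-smooth in the sense of [APFS23, Theorem 3.13]. That theorem bounds the sum of the switching regrets of optimistic gradient descent by $O(Kn^{3/2})$. Taking $w\approx n^{1-2\delta}$ above gives a lower bound of $Kn^{3/2-O(\delta)}$ at horizon $Kw$ for every algorithm with polynomial budget. The exponent of $n$ in their bound is therefore optimal, and any $\tilde O(K)$ guarantee in our model must hide a factor $n^{1/2-o(1)}$.

### 3.2 The upper bound

**Theorem 3.5.** For all $R\ge\frac12\ln d$ and $T\ge1$ there is an algorithm with budget

$$
Q=\operatorname{poly}(n,d,T)\cdot\exp\!\big(O(n\ln^2d/R^2)\big)
$$

that, with probability at least $0.99$, outputs $T$ profiles with $\operatorname{Reg}_i^I\le R$ for every player $i$ and interval $I$. It queries only pure profiles and tolerates arbitrary errors of size $1/Q$ in the answers.

A learner who knows the next utility vector can use a step size of order $1/R$ and keep its regret below $R$ on every interval. Giving all players this knowledge is a fixed-point problem. Existing implementations solve it by contraction, which limits the step to about $1/\sqrt n$ [FKLL22].

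We instead choose a regularizer for which all profiles reachable in one step are close, in $\chi^2$-divergence, to one reference distribution. A single sample from that distribution then evaluates the game at all these profiles, and the search for a fixed point needs no further queries.

### 3.3 Time-varying games

A sequence of games has *drift* at most $\beta$ if $|u_i^{(t+1)}(a)-u_i^{(t)}(a)|\le\beta$ for all $i,a,t$. Online dynamics choose $x^{(t)}$ and then observe the exact vectors $\mathbf u_i^{(t)}(x^{(t)})$. They may be centralized and randomized, but they have no other access to the games.

Divide time into consecutive windows of length $w$, and call a window *good* if every player's regret on it is at most $R$.

**Theorem 3.6.** For every $\delta\in(0,1]$ there are $c,C>0$ such that, for each $R\ge\ln d$, some window length $w\le CR^{2+\delta}$ has the following properties for all $0<\beta\le(ndR)^{-C}$.

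1. If $\ln(1/\beta)\ge Cn\ln^2d/R^2$, there are dynamics whose long-run expected fraction of good windows is at least $0.9$ on every sequence of drift at most $\beta$.
2. If $\ln(1/\beta)\le cn\ln^2d/R^{2+\delta}$, there is a distribution over sequences of drift at most $\beta$ on which this fraction is at most $0.1$ for all dynamics.

The sequence in Item 2 is drawn before play begins. Thus even an exponentially slow drift can make the static lower bound permanent.

### 3.4 Meta-learning without a mediator

In meta-learning, the players face a sequence of games and spend several rounds on each. A game counts as solved once some weighted average of the profiles played in it is an approximate equilibrium. We consider the most favorable case, in which all the games are identical and every variation measure is zero.

**Corollary 3.7.** For every $\delta\in(0,1]$ there is $c>0$ such that the following holds whenever $\epsilon\in(0,1]$ and $2n\le Q\le\exp(cn\epsilon^2)$. For any dynamics with a total budget of $Q$ rounds, there is a binary-action game such that, with probability at least $1-1/Q$, no copy of it is solved to an $\epsilon$-CCE in fewer than $c\epsilon^{-2+\delta}$ rounds.

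The bound also applies to correlated equilibria, which are CCEs. With two actions, standard no-regret learning finds an $\epsilon$-correlated equilibrium from scratch in $O(\epsilon^{-2})$ rounds. A mediator can do this once and recommend the resulting distribution in the first round of every later copy. Independent play cannot reuse it in this way.

The corollary makes no claim when $n$ is fixed and the number of games tends to infinity, since the whole game can then be learned.

## 4 Conclusions and future work

We have shown that the quantity $n\ln^2d/R^2$ governs both the information needed for regret $R$ per switch and the drift that such play can withstand. We do not know whether the factor $R^\delta$ can be removed, and we have not determined the trade-off for $R<\ln d$ when $d$ is large. It also remains open whether Theorem 3.5 can be matched in running time, and whether the same trade-off holds for communication when each player knows its own utility function in advance.

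## A Omitted proofs

### A.1 Proofs from Section 3.1

We construct the selection rule in three stages and then analyze the game. The vectors $p$ below all have finite support.

#### A.1.1 Avoiding a constant fraction of the mass

**Lemma A.1.** There is a map $\chi$ from $\{p\in\mathbb R_{\ge0}^U:\|p\|_1\le1\}$ to $[0,1]^U$ such that:

1. $\chi(p)$ has at most four nonzero entries, and one of them equals $1$.
2. $\langle p,\chi(p)\rangle\le0.98$.
3. $\|\chi(p)-\chi(p')\|_\infty\le500\|p-p'\|_1$.
4. The height of $\operatorname{supp}\chi(p)$ exceeds that of $\operatorname{supp}p$ by at most $5$.

*Proof.* Put $\rho=1-\sum_{j\ge0}p_j$, so that $\rho\ge p_\bot$. Define a distribution on the nonnegative integers by $\tilde p_j=p_j+\rho\,\mathbf 1\{j=0\}$. Let

$$
\omega=\max_{i\ge0}\tilde p(\{i,i+1,i+2\}),\qquad
s=\sum_{j\ge0}\operatorname{clip}\big(2-3\tilde p(\{0,\dots,j\})\big),
$$

$$
z=\big[s+4-8\operatorname{clip}(50\rho-1)\big]_+.
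$$

Here $s$ is a smoothed median. The point $z$ lies ahead of it when $\rho\le0.02$ and is pushed back when $\rho\ge0.04$. Set

$$
\chi_\bot=\operatorname{clip}(9-10\omega),\qquad
\chi_j=\operatorname{clip}(10\omega-7)\cdot\operatorname{clip}\big(\tfrac32-|j-z|\big).
$$

The set $J=\{j\ge0:|j-z|<3/2\}$ consists of at most three consecutive integers. If $\omega\le0.8$, then $\chi_\bot=1$. Otherwise $\chi_j=1$ at an integer nearest to $z$. This proves Item 1. Item 4 holds because $s$ is at most the height of $\operatorname{supp}p$ and $z\le s+4$.

For Item 2, first suppose that $\omega\le0.7$. Then $\langle p,\chi\rangle=p_\bot\le\tilde p_0\le0.7$.

Now suppose that $\omega>0.7$, and let $I=\{i,i+1,i+2\}$ attain $\omega$. The terms defining $s$ equal $1$ for $j<i$ and $0$ for $j\ge i+2$, so $s\in[i,i+2]$. We always have $\langle p,\chi\rangle\le\rho+p(J)$. There are four cases.

- If $\rho\le0.02$, then $z=s+4$ and $J$ is disjoint from $I$. Hence $\rho+p(J)\le0.32$.
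- If $\rho>0.02$ and $\omega\ge0.9$, then $\chi_\bot=0$. Hence $\langle p,\chi\rangle\le1-\rho<0.98$.
- If $\omega<0.9$, and either $\rho\le0.04$ or $0\in J$, then $\rho+p(J)\le0.04+\tilde p(J)\le0.94$.
- If $\rho>0.04$ and $0\notin J$, then $z>0$, so $z=s-4$. The set $J\cup\{0\}$ is then disjoint from $I$, and $\rho+p(J)\le\tilde p(J\cup\{0\})\le0.3$.

For Item 3, let $\Delta=\|p-p'\|_1$. We may assume that $\Delta\le0.4$. The $\tilde p$-mass of each set changes by at most $\Delta$, as do $\rho$ and $\omega$. So $\chi_\bot$ and the factor $\operatorname{clip}(10\omega-7)$ change by at most $10\Delta$. This settles the case $\min\{\omega,\omega'\}\le0.7$.

Otherwise the maximizing triples $I,I'$ intersect, because $\tilde p(I)+\tilde p(I')>1.4-\Delta\ge1$. At most four terms of $s$ then change, each by at most $3\Delta$. Thus $|z-z'|\le412\Delta$, and each $\chi_j$ changes by at most $422\Delta$. ∎

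#### A.1.2 Avoiding all heavy labels

**Lemma A.2.** There is an absolute constant $C_0$ with the following property. For $q\ge2$ and $D=\lceil100\ln q\rceil$, there is a map $\psi$ from $\{p\in\mathbb R_{\ge0}^{U^D}:\|p\|_1\le1\}$ to distributions on $U^D$ such that:

1. The support of $\psi(p)$ has at most $4D$ elements.
2. Every $v$ in that support has $p_v<1/q$.
3. $\|\psi(p)-\psi(p')\|_1\le q^{C_0}\|p-p'\|_1$.
4. The height of $\operatorname{supp}\psi(p)$ exceeds that of $\operatorname{supp}p$ by at most $5$.

*Proof.* Start from $p^0=p$. For $r=1,\dots,D$, let $\chi^r$ be the image under $\chi$ of the $r$-th marginal of $p^{r-1}$, and set

$$
p^r_v=p^{r-1}_v\,\chi^r_{v_r}/0.98.
$$

Lemma A.1 gives $\|p^r\|_1\le1$ by induction. Let $\pi^r$ be the distribution on $U$ proportional to $[\chi^r-0.99]_+$. It has at most four atoms, and its normalizing constant is at least $0.01$.

Order $U$ as $\bot<0<1<\cdots$. Draw a *single* uniform $\tau\in(0,1)$, and let $v_r$ be the $\tau$-quantile of $\pi^r$ for every $r$. Define $\psi(p)$ as the law of $(v_1,\dots,v_D)$.

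Each coordinate changes at most three times as $\tau$ increases, so the support has at most $3D+1$ elements. Every $v$ in the support has $\chi^r_{v_r}>0.99$ for all $r$, and hence

$$
1\ge p^D_v\ge p_v(0.99/0.98)^D.
$$

Since $(0.99/0.98)^D>q$, Item 2 follows. Item 4 follows from Lemma A.1 because $\operatorname{supp}p^r\subseteq\operatorname{supp}p$.

For Item 3, let $\Delta_r=\|p^r-p'^r\|_1$. Then $\|\chi^r-\chi'^r\|_\infty\le500\Delta_{r-1}$, and so

$$
\Delta_r\le\frac{501}{0.98}\Delta_{r-1}\le512\Delta_{r-1}.
$$

The bounds on the supports and normalizing constants give $\|\pi^r-\pi'^r\|_1=O(\Delta_{r-1})$. The two $\tau$-quantiles can differ only if $\tau$ lies between the values of the two distribution functions at one of at most eight atoms. This has probability $O(\Delta_{r-1})$. Using the same $\tau$ for both inputs and summing over $r$ gives

$$
\|\psi(p)-\psi(p')\|_1=O(512^D)\Delta_0\le q^{C_0}\Delta_0.\qquad∎
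$$

#### A.1.3 Proof of Lemma 3.3

We apply Lemma A.2 several times, sampling between applications so that the Lipschitz constants add. Set

$$
L=\lceil C_0/\delta\rceil,\qquad q=\lceil m^{1/L}\rceil,\qquad D=\lceil100\ln q\rceil,\qquad M=LD.
$$

View a label in $U^M$ as $L$ blocks from $U^D$. We sample the blocks in order and maintain this invariant: before block $\ell$ is sampled, at most $q^{L-\ell+1}$ labels that extend the current prefix have $y_v>\ell$. It holds for $\ell=1$ because $q^L\ge m$.

Given the prefix $\alpha$, define for $b\in U^D$

$$
p_b=q^{-(L-\ell+1)}\sum_{v\text{ extending }(\alpha,b)}\operatorname{clip}(y_v-\ell).
$$

The invariant gives $\|p\|_1\le1$. Sample the next block $b$ from $\psi(p)$. Since $p_b<1/q$, fewer than $q^{L-\ell}$ labels extending $(\alpha,b)$ have $y_v\ge\ell+1$. This maintains the invariant. At $\ell=L$, it shows that the sampled label has $y_v<L+1$.

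Let $\sigma(y)$ be the law of the sampled label. Its support has at most $(4D)^L$ elements. Only active entries contribute to the vectors $p$, so Item 4 follows from Lemma A.2.

Now consider a prefix that can be reached under both $y$ and $y'$. By the two invariants, at most $2q^{L-\ell+1}$ labels contribute to $p$ or $p'$. Hence $\|p-p'\|_1\le2\|y-y'\|_\infty$. Couple the two processes optimally at each block until they first disagree. This gives

$$
\|\sigma(y)-\sigma(y')\|_1\le2Lq^{C_0}\|y-y'\|_\infty.
$$

Finally, $q\le2m^{1/L}$. The quantities $M$, $L+1$, $(4D)^L$ and $2Lq^{C_0}$ are therefore all at most $C_\delta m^\delta$ for a suitable $C_\delta$. ∎

#### A.1.4 The hard games

Fix the parameters of Theorem 3.2, and let $A\ge200$ be a sufficiently large absolute constant. Put $\delta'=\delta/20$ and

$$
m=\left\lceil\big(AC_{\delta'}^4w\big)^{1/(1-4\delta')}\right\rceil.
$$

Take $\Gamma$, $M$ and $\sigma$ from Lemma 3.3 with parameters $\delta'$ and $m$. Let $\mathcal V\subset U^M$ consist of the labels of height at most $5Q+5$, so that $|\mathcal V|=(5Q+7)^M$. Define

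$$
\theta=\sqrt{\frac{8\ln d}{m}},\qquad \kappa=\frac{n\ln d}{m}=\frac{n\theta^2}{8}.
$$

We have $\Gamma=O_\delta(w^\delta)$, $\Gamma^5m=O_\delta(w^{1+\delta})$ and $\ln(4|\mathcal V|)\le7\Gamma\ln Q$. If the constant $c$ in Theorem 3.2 is small enough, it follows that

$$
m\ge A\Gamma^4w,\qquad \ln(4|\mathcal V|)\le\frac{\kappa}{A\Gamma^4}.\tag{1}
$$

In particular, $\theta\le1$, $\kappa\ge A\Gamma^4$ and $(4|\mathcal V|)^m\le d^{n/200}$.

For $v\in\mathcal V$, $i\in[n]$ and $b<d$, let $h_{v,i,b}$ be independent uniform signs. Set $h_{v,i,b}=0$ if $b=d$ or $v\notin\mathcal V$. For a profile $x$, define

$$
y_v(x)=\frac1{n\theta}\sum_{i=1}^n\sum_{b=1}^d x_{i,b}\,h_{v,i,b}.
$$

**Lemma A.3.** There is an absolute constant $c_1>0$ such that both of the following hold with probability at least $1-2e^{-\kappa}$.

(a) For every profile $x$, at most $m$ labels have $y_v(x)>1$.

(b) For every distribution $\xi$ on $U^M$ and every $W\subseteq\mathcal V$ with $|W|\le w$,

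$$
\frac1n\sum_{i=1}^n\max_b\sum_v\xi_vh_{v,i,b}\ge c_1\,\xi(W)\sqrt{\frac{\ln d}{w}}-\theta.
$$

*Proof.* If (a) fails, then $\sum_{v\in S}y_v(x)>m$ for some $x$ and some $S\subseteq\mathcal V$ of size $m$. By linearity we may take $x$ to be pure. For fixed $x$ and $S$, Hoeffding's inequality bounds the probability by $e^{-mn\theta^2/2}=d^{-4n}$. A union bound over at most $d^n|\mathcal V|^m$ choices shows that (a) fails with probability at most $d^{-2n}$.

For (b), merge all labels outside $\mathcal V$ into one. First fix the empirical distribution $\hat\xi$ of a sequence of $m$ labels, together with a set $W\subseteq\mathcal V\cap\operatorname{supp}\hat\xi$ of size at most $w$. There are at most $(4|\mathcal V|)^m$ such pairs.

Split $W$ into $r=\lceil(\ln d)/5\rceil$ possibly empty parts, each of size at most $\lceil w/r\rceil\le10w/\ln d$. Fix $i$ and $b<d$. The fourth moment of a weighted sum of independent signs is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, each part $P$ therefore satisfies

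$$
\sum_{v\in P}\hat\xi_vh_{v,i,b}\ge\frac12\Big(\sum_{v\in P}\hat\xi_v^2\Big)^{1/2}\ge\frac{\hat\xi(P)}7\sqrt{\frac{\ln d}{w}}
$$

with probability at least $3/32$. The labels outside $W$ contribute a nonnegative amount with probability at least $1/2$. By independence, all these events occur together with probability at least $\frac12(3/32)^r\ge1/(22\sqrt d)$.

Call player $i$ *successful* if this happens for some $b<d$. Players succeed independently, and each fails with probability at most

$$
\exp\!\left(-\frac{d-1}{22\sqrt d}\right)\le d^{-1/44}.
$$

For a small absolute constant $\gamma\in(0,1/2)$, the probability that fewer than $\gamma n$ players succeed is at most

$$
\sum_{j<\gamma n}\binom nj\,d^{-n/88}\le d^{-n/100}.
$$

Every player's maximum is nonnegative because of action $d$. So, except with probability $d^{-n/200}$, all pairs $(\hat\xi,W)$ satisfy the inequality in (b) with $c_1=\gamma/7$ and without the term $-\theta$.

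For general $\xi$ and $W$, let $\hat\xi$ be the empirical distribution of $m$ independent draws from $\xi$, as in Maurey's method. The sub-Gaussian maximal inequality gives, for each $i$,

$$
\mathbb E\max_b\sum_v(\hat\xi_v-\xi_v)h_{v,i,b}\le\sqrt{2\ln d/m}\le\theta.
$$

Apply the preceding bound to $\hat\xi$ and $W\cap\operatorname{supp}\hat\xi$, and take expectations. This proves (b).

The total failure probability is at most $2d^{-n/200}=2e^{-\kappa m/200}\le2e^{-\kappa}$. ∎

When (a) holds, define the game by

$$
u_i(a)=\sum_v\sigma_v(y(a))\,h_{v,i,a_i}.\tag{2}
$$

Otherwise let all utilities be zero.

A change in one player's action moves $y(a)$ by at most

$$
\frac2{n\theta}=\frac{\theta}{4\kappa}\le\frac12\tag{3}
$$

in the maximum norm. It therefore moves $\sigma(y(a))$ by at most $2\Gamma/(n\theta)\le\min\{\theta,n^{-1/2}\}$ in the $\ell_1$-norm. For $d=2$, Cauchy–Schwarz then gives $\|\mathbf u_i(x)-\mathbf u_i(x')\|_2\le\|x-x'\|_2$, the smoothness used in Remark 3.4.

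Call a profile $x$ *low* if $y_v(x)\le1$ for every label of height greater than $5Q$.

**Lemma A.4.** Suppose that (a) and (b) hold. Then every mixture $\mu$ of at most $w$ low profiles satisfies

$$
\frac1n\sum_i\operatorname{Gap}_i(\mu)\ge\frac{c_1}{8\Gamma}\sqrt{\frac{\ln d}{w}}.
$$

*Proof.* Let $x$ be low. By Items 1 and 4 of Lemma 3.3, some label $v(x)\in\mathcal V$ has mass at least $1/\Gamma$ under $\sigma(y(x))$. For $a\sim x$, Hoeffding's inequality and (1) give

$$
\Pr\left[\|y(a)-y(x)\|_\infty>\frac1{2\Gamma^2}\right]\le2|\mathcal V|e^{-\kappa/\Gamma^4}\le\frac12.
$$

By Item 3, $\mathbb E_{a\sim x}\,\sigma_{v(x)}(y(a))\ge1/(4\Gamma)$.

Put $\xi=\mathbb E_{a\sim\mu}\,\sigma(y(a))$, and let $W$ collect the labels $v(x)$ of the components of $\mu$. Then $|W|\le w$ and $\xi(W)\ge1/(4\Gamma)$. A unilateral deviation moves $\sigma$ by at most $\theta$, so

$$
\mathbb E_{a\sim\mu}\,u_i(b,a_{-i})\ge\sum_v\xi_vh_{v,i,b}-\theta.
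$$

On the other hand, Item 2 gives, at every pure profile,

$$
\frac1n\sum_iu_i(a)=\theta\sum_v\sigma_v(y(a))\,y_v(a)\le\theta\Gamma.
$$

Combining these bounds with (b) yields

$$
\frac1n\sum_i\operatorname{Gap}_i(\mu)\ge\frac{c_1}{4\Gamma}\sqrt{\frac{\ln d}{w}}-3\theta\Gamma.
$$

By (1), $\theta\Gamma\le\sqrt{8/A}\;\Gamma^{-1}\sqrt{\ln d/w}$. The claim follows for $A$ large enough. ∎

#### A.1.5 Proof of Theorem 3.2

It remains to show that all outputs are low with high probability.

Define a truncated game $G_j$ by (2), after setting to zero the entries of $y(a)$ at labels of height greater than $5j$. If some truncated vector still has more than $m$ active entries, let $G_j$ be the zero game. By Item 4 of Lemma 3.3, $G_j$ depends only on the tables $h_v$ of height at most $5j+5$.

Consider an *auxiliary run* of the algorithm in which query $j$ is answered according to $G_{j-1}$, with the usual noise. By induction, its $j$-th query $x^j$ is independent of the tables of height greater than $5(j-1)$. Its outputs are independent of the tables of height greater than $5Q$.

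For a fixed profile $x$ and label $v$, Hoeffding's inequality gives

$$
\Pr_h\big[y_v(x)>1/2\big]\le e^{-n\theta^2/8}=e^{-\kappa}.\tag{4}
$$

All outputs of the auxiliary run are therefore low, except with probability $Q|\mathcal V|e^{-\kappa}$.

We now compare the auxiliary and real runs. Given the tables and $x^j$, let

$$
\varphi_j=\Pr_{a\sim x^j}\big[y_v(a)>1/2\text{ for some }v\text{ of height greater than }5(j-1)\big].
$$

By independence and (4), $\mathbb E\varphi_j\le|\mathcal V|e^{-\kappa}$.

Suppose that (a) holds. If $a$ lies outside the event defining $\varphi_j$, then (3) shows that none of the omitted labels is active at $a$ or at any unilateral deviation from $a$. The real game and $G_{j-1}$ then have the same utility vectors at $a$. Their utility vectors at $x^j$ consequently differ by at most $2\varphi_j$ in each entry.

For a query that is not pure, the two noisy answers have total variation distance at most $ndQ\varphi_j\le Q^2\varphi_j$. For a pure query, $\varphi_j\in\{0,1\}$, so the same bound holds. Conditionally on the tables, couple the two runs optimally at each query until they diverge. The probability that (a) holds and they diverge is at most

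$$
\sum_{j=1}^Q Q^2\,\mathbb E\varphi_j\le Q^3|\mathcal V|e^{-\kappa}.
$$

Hence (a) and (b) hold and all real outputs are low, except with probability

$$
\big(2+Q|\mathcal V|+Q^3|\mathcal V|\big)e^{-\kappa}\le4Q^3|\mathcal V|\,(4|\mathcal V|)^{-A}\le\frac1Q.
$$

Here we used (1) and $|\mathcal V|\ge Q$. Lemma A.4 and the bound $\Gamma=O_\delta(w^\delta)$ complete the proof. ∎

### A.2 Proofs from Section 3.2

#### A.2.1 Proof of Theorem 3.5

Set $k=2+\ln d$, $\eta=4/R$ and $\zeta=1/(16T)$. Then $d^{1/k}\le e$, $k\eta\le32$ and $k\eta=O(\ln d/R)$.

**The update.** On the simplex, take the regularizer

$$
\phi(x)=\frac k{k+1}\sum_bx_b^{1+1/k},
$$

and let $\mathcal B$ be its Bregman divergence. The gradient of $\phi$ has entries $x_b^{1/k}\in[0,1]$, so $0\le\mathcal B\le2$.

For a strategy $z$ and a vector $g\in[-1,1]^d$, let $x=P_z(g)$ maximize $\eta\langle x,g\rangle-\mathcal B(x,z)$ over the simplex. The optimality conditions give

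$$
x_b^{1/k}=\big[z_b^{1/k}+\eta g_b-\tau\big]_+,\tag{5}
$$

where the unique normalizing scalar $\tau$ satisfies $|\tau|\le\eta$. They also give, for every strategy $x^\star$,

$$
\eta\langle x^\star-x,g\rangle\le\mathcal B(x^\star,z)-\mathcal B(x^\star,x).\tag{6}
$$

Start from any profile $x^{(0)}$. In round $t$ we will find $g=(g_1,\dots,g_n)$ such that the strategies $x_i^{(t)}=P_{x_i^{(t-1)}}(g_i)$ satisfy

$$
\|g_i-\mathbf u_i(x^{(t)})\|_\infty\le\zeta\quad\text{for every }i.\tag{7}
$$

Summing (6) over any interval $I$ then gives

$$
\operatorname{Reg}_i^I\le\frac2\eta+2\zeta T=\frac R2+\frac18\le R.
$$

**A finite search.** Fix a round and condition on the past. Write $x(g)$ for the updated profile, and let $\Psi(g)=(\mathbf u_i(x(g)))_{i\in[n]}$.

Changing $g$ by $\epsilon$ in the maximum norm changes each $\tau$ in (5) by at most $\eta\epsilon$. Each probability thus changes by at most $2k\eta\epsilon$. It follows that $\Psi$ is a $64nd$-Lipschitz self-map of $[-1,1]^{nd}$, and it has a fixed point by Brouwer's theorem.

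Let $\mathcal N$ be a grid that covers this cube within distance $\zeta/(260nd)$. Then $\ln|\mathcal N|=O(nd\ln(ndT))$, and some $g\in\mathcal N$ has $\|\Psi(g)-g\|_\infty\le\zeta/4$. It suffices to estimate $\Psi$ within $\zeta/4$ on all of $\mathcal N$, because the grid point with the smallest estimated residual then satisfies (7).

**A common reference distribution.** For a player whose current strategy is $z$, define

$$
f_b=(z_b^{1/k}+2\eta)^k,\qquad Z=\sum_bf_b,\qquad \nu_b=f_b/Z.
$$

Minkowski's inequality gives $1\le Z\le(1+2\eta d^{1/k})^k\le e^{2ek\eta}=O(1)$.

For any $x=P_z(g)$, equation (5) shows that $0\le f_b^{1/k}-x_b^{1/k}\le4\eta$. Hence $0\le f_b-x_b\le4k\eta f_b^{1-1/k}$. Using $Z(2-Z)\le1$ and Hölder's inequality, we obtain

$$
\begin{aligned}
\sum_b\frac{x_b^2}{\nu_b}
&=Z(2-Z)+Z\sum_b\frac{(f_b-x_b)^2}{f_b}\\
&\le1+16k^2\eta^2Z\sum_bf_b^{1-2/k}\\
&\le1+16e^2k^2\eta^2Z^2.
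\end{aligned}
$$

Let $\bar\nu$ be the product of the players' distributions $\nu$. For every $g$, the likelihood ratio $\Lambda_g$ of $x(g)$ with respect to $\bar\nu$ has mean $1$ and second moment at most

$$
V=\exp\!\big(O(n\ln^2d/R^2)\big).
$$

**Estimation.** Query a batch of $O(V/\zeta^2)$ independent pure profiles $a\sim\bar\nu$. For fixed $g,i,b$, the variable $\Lambda_g(a)\,u_i(b,a_{-i})$ has mean $\Psi(g)_{i,b}$ and variance at most $V$.

By Chebyshev's inequality, with probability at least $3/4$ its batch average has error at most $\zeta/8$ and the batch average of $\Lambda_g$ is at most $2$. On this event, errors of size $1/Q$ in the answers add at most $2/Q\le\zeta/8$, provided that $Q\ge256T$.

Take the median over $O(nd\ln(ndT))$ independent batches. By a union bound, all entries at all grid points are estimated within $\zeta/4$, except with probability $1/(100T)$. The same queries serve every grid point. Over the $T$ rounds, the algorithm uses $O(ndT^3V\ln(ndT))$ queries and fails with probability at most $0.01$. ∎

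#### A.2.2 Proof of Theorem 3.1

Regret at most $R$ on every interval implies price at most $R$, so the upper bound follows from Theorem 3.5.

For the lower bound, put $\delta_0=\delta/8$, and let $c_0$ be the constant of Theorem 3.2 for $\delta_0$. Let $w$ be the least integer with $w\ge\ln d$ and

$$
c_0\,w^{1/2-\delta_0}\sqrt{\ln d}>2R+2.\tag{8}
$$

Since $R\ge\ln d$, we have $w=O_\delta\big((R^2/\ln d)^{1/(1-2\delta_0)}\big)$. Since $(1+\delta_0)/(1-2\delta_0)\le1+\delta/2$, it follows that

$$
w^{1+\delta_0}=O_\delta\big(R^{2+\delta}/\ln d\big).\tag{9}
$$

In particular, $T\ge w$ when $C$ is large enough.

If $\ln Q\le cn\ln^2d/R^{2+\delta}$ with $c$ small enough, then (9) shows that Theorem 3.2 applies. With probability at least $1-1/Q\ge3/4$, the players' average regret on the first $w$ rounds exceeds $R$, by (8). No algorithm with this budget can therefore succeed with probability $2/3$ in every game. ∎

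### A.3 Proofs from Section 3.3

*Proof of Theorem 3.6.* Take $w$ from (8). By (9), $w\le CR^{2+\delta}$.

For Item 1, let $Q_0$ be the budget of Theorem 3.5 for horizon $w$ and regret $R/2$, rounded up to a multiple of $w$. The assumptions on $\beta$ give $\beta\le1/(1600Q_0^2)$ when $C$ is large enough.

Use epochs of $100Q_0$ rounds. In the first $Q_0$ rounds of an epoch, play the algorithm's queries. In each remaining window, play its $w$ output profiles.

Every game in the epoch is within $100Q_0\beta\le1/(16Q_0)$ of the first one, so the feedback is accurate enough for Theorem 3.5. With probability at least $0.99$, every remaining window has regret at most

$$
\frac R2+\frac{2w}{16Q_0}\le R.
$$

The expected fraction of good windows in each epoch is thus at least $0.99^2>0.9$.

For Item 2, let $Q$ be the least multiple of $w$ that is at least $51/\beta$. When $C$ is large enough, $\max\{nd,100w\}\le Q\le\beta^{-2}$. When $c$ is small enough, (9) shows that Theorem 3.2 applies with parameters $\delta_0$, $w$ and $Q$.

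Use epochs of $Q$ rounds, and draw a fresh hard game $u$ for each. In round $t\in[Q]$ of an epoch, set

$$
u_i^{(t)}(a)=\frac{\alpha_t}2\big(u_i(a)+\xi_{t,i,a_i}\big),\qquad
\alpha_t=\min\left\{1,\frac{50t}Q,\frac{50(Q-t)}Q\right\},
$$

where the $\xi_{t,i,b}$ are independent and uniform in $[-1/Q,1/Q]$. These utilities lie in $[-1,1]$. The drift is at most $51/Q\le\beta$, including between epochs.

The exact feedback in this sequence is a known multiple of a noisy answer for $u$. An algorithm with budget $Q$ can simulate it, adding the noise itself at pure profiles and treating earlier epochs as independent randomness. By Theorem 3.2 and (8), with probability at least $1-1/Q$, every window of the epoch has average regret greater than $2R+2$ with respect to $u$.

On a window where $\alpha_t=1$ throughout, the actual average regret then exceeds $\frac12(2R+2-2w/Q)\ge R$. The other windows form a fraction of at most $1/25+2w/Q\le0.06$. The expected fraction of good windows in each epoch is therefore at most $0.06+1/Q<0.1$. ∎

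### A.4 Proofs from Section 3.4

*Proof of Corollary 3.7.* Let $c_0$ be the constant of Theorem 3.2 for $\delta/4$, and take $d=2$. Let $w$ be the largest positive integer with

$$
c_0\sqrt{\ln2}\;w^{-1/2-\delta/4}>\epsilon.
$$

If there is no such integer, then $\epsilon$ is bounded below by a constant, and the claim is trivial for small $c$.

Otherwise $w=\Theta_\delta(\epsilon^{-2/(1+\delta/2)})$. Hence $w=\Omega_\delta(\epsilon^{-2+\delta})$ and $w^{1+\delta/4}=O_\delta(\epsilon^{-2})$. For small $c$, Theorem 3.2 applies to the entire run over all copies. With probability at least $1-1/Q$, no mixture of at most $w$ played profiles is an $\epsilon$-CCE. By averaging, the same holds for some fixed game in the support of the hard distribution. ∎
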